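Claude

*Autonomous unpublished manuscript*

*Research Note*

# Removing Equilibria by Reward Shaping in General-Sum Stochastic Games

## Abstract

Potential-based shaping preserves all Nash equilibria of a stochastic game, including the undesirable ones. We ask whether shaping can remove some equilibria without ever creating new ones. We prove that no continuous shaping scheme can do so, even if it is nonlinear, uses the whole model and adapts to the players' policies. We then determine exactly what becomes possible when the reward is known to lie in a given connected open set, and when approximate equilibria are tolerated. The second result gives the least worst-case error at which an equilibrium can be selected. In a $2\times2$ coordination game, the cheaper strict equilibrium to select is the risk-dominant one.

## 1. Introduction

In multi-agent reinforcement learning, the players may settle on a poor equilibrium. An example is the stag hunt, where hunting hare pays 3 and hunting stag pays 4 if the other player joins and 0 otherwise. Two players who hunt hare have no reason to change, although both would prefer to hunt stag together.

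Reward shaping is a natural remedy, but it may lead the players to a policy that is not an equilibrium of the original game. Ng, Harada, and Russell (1999) showed that potential-based shaping avoids this danger for a single agent. Lu, Schwartz, and Givigi (2011) and Devlin and Kudenko (2011) extended the result to stochastic games. The theorem of Lu et al. has two directions: shaping creates no equilibrium, and shaping destroys no equilibrium. A designer needs only the first direction, which we call *safety*. The second is unwelcome, because it keeps the hare equilibrium. Can a shaping method have the first property without the second?

Shaping has been used to encourage cooperation (Babes, Munoz de Cote, & Littman, 2008; Peysakhovich & Lerer, 2018). Wu et al. (2024) and Han, Wu, Cheng, and Zhu (2026) modify one known game so that a target becomes its unique equilibrium. Tewolde and Conitzer (2024) characterized the entrywise transformations of matrix games that preserve the equilibrium set, and Abboud and Gal (2026) gave a sufficient condition for a learned reward to preserve it. Brandl and Brandt (2023) ruled out refinements of Nash equilibrium under axioms about mixtures of games and cloned actions.

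In this article, we assume only that the shaping is continuous, and we prove three results.

1. A scheme that is safe for all rewards, or for all rewards in $(0,1)$, removes no equilibrium from any of these games. The same holds within the class of team games (Corollary 1).
2. If the reward is known to lie in a connected open set, the graph of equilibria splits into sheets, each with an integer degree. A closed part of this graph is what some safe scheme retains if and only if it contains whole sheets whose degrees have greatest common divisor one (Theorem 1).
3. If a scheme may produce approximate equilibria with error below $\varepsilon$, the only obstacles to removal in a given game are the components of its $\varepsilon$-equilibrium set that have nonzero index. This holds for every $\varepsilon>0$ and yields exact formulas (Theorem 2 and Corollary 3).

The closest work is on the topology of equilibria. Kohlberg and Mertens (1986) proved that the equilibrium graph of matrix games is homeomorphic to the space of games, and Govindan and Wilson (2009) treated stochastic games. Demichelis and Germano (2000, 2002) showed that this graph is unknotted, and that vector fields whose zeros are the equilibria all give the same indices. Our Lemma 1 and the necessity part of Theorem 1 adapt their ideas. For unrestricted matrix games, Corollary 1 can also be derived from their unknotting theorem. The sufficiency part of Theorem 2 uses the method of O'Neill (1953), which Govindan and Wilson (2005) and Govindan, Laraki, and Pahl (2023) applied to small perturbations of one game. To our knowledge, the two characterizations, the conservation of the index at an arbitrary error level (Lemma 2) and the resulting formulas are new.

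## 2. Framework of Shaping Schemes

In this section, we introduce stochastic games, classes of rewards and shaping schemes, and we state the topological results that we use.

### 2.1 Stochastic Games

We fix $n\ge2$ players, a finite state set $S$, finite action sets $A_i$ with $|A_i|\ge 2$, a transition function $T$ and a discount factor $\gamma\in[0,1)$. A *reward* $R$ lists the expected immediate rewards $R_i(s,a)$ for all players, states and joint actions. The rewards form a vector space $\mathcal R$ with maximum norm $\|\cdot\|$. A matrix game is the case of one state and $\gamma=0$.

The stationary policy profiles form the polytope $\Pi=\prod_{i,s}\Delta(A_i)$. Let $H$ be its affine hull, $X$ the parallel linear space, and $m=\dim X\ge2$. We write $x_{is}$ for the block of a vector $x$ that belongs to player $i$ and state $s$, and $|\cdot|$ for the Euclidean norm. The nearest-point projection $P:H\to\Pi$ acts blockwise and is characterized by

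$$\langle z_{is}-(Pz)_{is},\ \sigma_{is}-(Pz)_{is}\rangle\le0\quad\text{for all }\sigma\in\Pi\text{ and all } i,s. \tag{1}$$

Let $V_i(s,\pi)$ be the discounted value of player $i$. The *gap* of $\pi$ is

$$e(R,\pi)=\max_{i,s,\sigma_i}\,[V_i(s,\sigma_i,\pi_{-i})-V_i(s,\pi)].$$

It is continuous, and it is Lipschitz in $R$ with constant $2/(1-\gamma)$. The set $\mathrm{NE}(R)$ of Nash equilibria consists of the profiles with gap zero, as in Lu et al. (2011).

Let $Q_i^\pi(s,a_i)$ be the action value of player $i$ under $\pi$, averaged over the other players' actions. We define $q(R,\pi)\in X$ by subtracting from each vector $Q_i^\pi(s,\cdot)$ its arithmetic mean. The map $q$ is linear in $R$, and continuous and rational in $\pi$. Shaping with the potential $V_i(\cdot,\pi)$ and telescoping gives the performance difference identity (Kakade & Langford, 2002)

$$V_i(s,\sigma_i,\pi_{-i})-V_i(s,\pi)=\mathbb E_s^{\sigma_i,\pi_{-i}}\sum_{t\ge0}\gamma^t\langle q(R,\pi)_{is_t},\ \sigma_{is_t}-\pi_{is_t}\rangle .$$

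Put $\delta(x,\pi)=\max_{i,s}[\max_{a_i}x_{is}(a_i)-\langle x_{is},\pi_{is}\rangle]$. The identity implies

$$q(R',\pi)=c\,q(R,\pi),\ c\ge0\quad\Longrightarrow\quad e(R',\pi)=c\,e(R,\pi), \tag{2}$$

$$\delta(q(R,\pi),\pi)\le e(R,\pi)\le\frac{\delta(q(R,\pi),\pi)}{1-\gamma}. \tag{3}$$

For the first inequality, let one player deviate at one state. By (1) and (3), $\mathrm{NE}(R)$ is the set of fixed points of

$$N_R(\pi)=P(\pi+q(R,\pi)).$$

For matrix games, this is the map of Gül, Pearce, and Stacchetti (1993).

### 2.2 Rich Classes of Rewards

A linear subspace $L\subseteq\mathcal R$ is *rich* if $q(\cdot,\pi)$ maps $L$ onto $X$ for every $\pi$. There are then linear maps $B_\pi:X\to L$, continuous in $\pi$, with

$$q(B_\pi x,\pi)=x.$$

One choice is the Moore–Penrose inverse.

The general-sum, team and zero-sum rewards each form a rich class. To see this, put

$$(B_\pi x)_i(s,a)=\sum_j c_{ij}\,[x_{js}(a_j)-\langle x_{js},\pi_{js}\rangle],\qquad c_{ii}=1. \tag{4}$$

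Each bracket has mean zero under $\pi$. Hence all state values vanish and $q(B_\pi x,\pi)=x$. The three classes correspond to $c_{ij}=0$, $1$ and $-1/(n-1)$ for $j\ne i$. From now on, $L$ is any rich class.

### 2.3 Shaping Schemes

A *scheme* on a set $U\subseteq L$ consists of a nonempty compact convex parameter set $\Theta\subset\mathbb R^k$ and continuous maps

$$\tau:U\times\Pi\times\Theta\to\mathcal R,\qquad u:U\times\Pi\times\Theta\to\Theta .$$

The map $\tau$ gives the shaped reward, and $u$ updates the parameter. A profile $\pi$ is an *outcome at $R$* if, for some $\theta$,

$$\pi\in\mathrm{NE}(\tau(R,\pi,\theta))\quad\text{and}\quad u(R,\pi,\theta)=\theta .$$

Thus an outcome is a rest point of both the players and the scheme. The *outcome graph* is the set of all such pairs $(R,\pi)$. The *error* of the scheme is the supremum of $e(R,\pi)$ over this graph. The scheme is *safe* if its error is zero.

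A scheme is *static* if $\tau$ depends only on $R$. Its outcomes are then the equilibria of $\tau(R)$. Potential-based shaping is static and safe. General schemes also cover policy-dependent bonuses and learned shaping parameters.

Every scheme gives a continuous family of self-maps of $\Pi\times\Theta$,

$$f_R(\pi,\theta)=\big(N_{\tau(R,\pi,\theta)}(\pi),\ u(R,\pi,\theta)\big),$$

and its outcomes are the first coordinates of the fixed points. Conversely, every continuous family $f_R=(f^1_R,f^2_R)$ comes from a scheme, namely $\tau=B_\pi(f^1_R-\pi)$ and $u=f_R^2$. We therefore identify schemes with such families. This also covers methods that solve an auxiliary game with other states and actions and then decode the solution. In that case $\Theta$ is the auxiliary policy space, $f^2$ is the map $N$ of the auxiliary game, and $f^1$ is a continuous decoder.

### 2.4 Degree and Index

We use the standard properties of the Brouwer degree (Deimling, 1985, Chapter 1). The *displacement* of a continuous self-map $f$ of a compact convex set $Y$ is $y\mapsto y-f(P_Yy)$, where $P_Y$ is the projection onto $Y$. Its zeros are the fixed points of $f$.

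Let $W\subseteq Y$ be relatively open, with no fixed point on its relative boundary $\partial W$. The *index* $\operatorname{ind}(f,W)$ is the degree of the displacement on a small neighborhood of the fixed points in $W$. It is additive and homotopy invariant, it vanishes if $W$ has no fixed point, and $\operatorname{ind}(f,Y)=1$.

We write $\operatorname{ind}(R,W)$ for $\operatorname{ind}(N_R,W)$. The index of an open and closed subset of $\mathrm{NE}(R)$ is that of a small neighborhood of it. A strict pure equilibrium has index 1, because $N_R$ is constant near it.

We also need four known results.

- **(T1)** Let $\Omega\subset\mathbb R^N$ be bounded and open, and let $f:\overline\Omega\to\mathbb R^N$ and $g:\mathbb R^N\to\mathbb R^N$ be continuous. Suppose the zeros of $g$ lie in a compact connected set $Z$ that misses $f(\partial\Omega)$. Then $\deg(g\circ f,\Omega,0)=\deg(f,\Omega,z)\deg(g,\Omega',0)$ for any $z\in Z$ and any bounded open $\Omega'\supset Z$. This is a case of the product formula (Deimling, 1985, Section 5).

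- **(T2)** Let $\Omega\subset\mathbb R^m$, $m\ge2$, be open and connected, let $p\in\Omega$, and let $d:\Omega\to\mathbb R^m$ be continuous with compact zero set. Then $d$ can be changed on a compact subset of $\Omega$ to a continuous map with no zero other than $p$. If the degree of $d$ is zero, all zeros can be removed. This follows from Hopf's extension theorem (Hirsch, 1976, Section 5.1), applied to a compact connected smooth neighborhood of the zeros and $p$. For the first claim, a ball around $p$ is removed and afterwards filled in radially.

- **(T3)** Let $U$ be open in a Euclidean space, and let $\varphi_R:\mathbb S^m\to\mathbb S^m$, $R\in U$, be a continuous family of maps of degree one. Then there are continuous families of self-maps $\chi_R$ and $\Lambda_{R,t}$, $t\in[0,1]$, with $\Lambda_{R,0}=\varphi_R\circ\chi_R$ and $\Lambda_{R,1}=\mathrm{id}$. This is Theorem 6.3 of Dold (1963), since maps of degree one are homotopy equivalences.

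- **(T4)** A semialgebraic map from a semialgebraic set of dimension $\ell$ to $\mathbb R^\ell$ has finite fibers over a dense set (Bochnak, Coste, & Roy, 1998, Section 9.3).

## 3. Removing Equilibria in General-Sum Stochastic Games

We first characterize what safe schemes can remove. We then allow a positive error.

### 3.1 Safe Shaping

Let $\ell=\dim L$ and $h(R,z)=z-N_R(Pz)$. The zero set of $h$ in $L\times H$ is the equilibrium graph $E=\{(R,\pi):\pi\in\mathrm{NE}(R)\}$.

**Lemma 1.** *There is a homeomorphism $\Psi:L\times H\to\mathbb R^\ell\times X$ whose second component is $h$. In particular, $E$ is homeomorphic to $\mathbb R^\ell$.*

*Proof.* The kernels of the maps $q(\cdot,\pi):L\to X$ form a vector bundle over the convex set $\Pi$, so this bundle is trivial. Hence there are linear maps $\kappa_\pi:L\to\mathbb R^{\ell-m}$, continuous in $\pi$, such that $R\mapsto(q(R,\pi),\kappa_\pi R)$ is invertible. Identify $H\times\mathbb R^{\ell-m}$ with $\mathbb R^\ell$, and put

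$$\Psi(R,z)=\big((y,\kappa_{Pz}R),\ z-Py\big),\qquad y=Pz+q(R,Pz).$$

Given a point $((y,v),x)$, we recover $z=x+Py$. We then recover $R$ from $q(R,Pz)=y-Pz$ and $\kappa_{Pz}R=v$. This defines a continuous inverse. $\square$

Let $U\subseteq L$ be nonempty, open and connected. It represents the designer's prior knowledge of the reward. By Lemma 1, $E_U=E\cap(U\times\Pi)$ is a manifold. We call its connected components *sheets*. Each sheet $C$ is open and closed in $E_U$, so its fiber $C_R$ has an index.

This index is locally constant in $R$. Indeed, $C$ and $E_U\setminus C$ are closed in $U\times\Pi$, and $\Pi$ is compact. A neighborhood of $C_R$ whose closure avoids the other equilibria therefore keeps this property for nearby rewards. Since $U$ is connected, the index is a constant, which we call $\deg C$. Only finitely many sheets meet the compact set $\{R\}\times\mathrm{NE}(R)$. Hence only finitely many degrees are nonzero, and their sum is 1.

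**Theorem 1.** *Let $K\subseteq E_U$. Call $K$ admissible if it is closed in $U\times\Pi$ and the degrees of the sheets contained in $K$ have greatest common divisor 1.*

- *(Sufficiency) Every admissible $K$ is the outcome graph of a safe scheme on $U$.*
- *(Necessity) The outcome graph of every safe scheme on $U$ is admissible.*

*Proof.* (*Proof of Sufficiency*)

Choose distinct sheets $C_1,\dots,C_p\subseteq K$ and integers $\mu_j$ with $\sum_j\mu_j\deg C_j=1$. We first build a family of maps of degree one whose zeros lie on these sheets.

In $U\times H$, let $Z_j$ be the union of $E_U\setminus C_j$ and $\{(R,z):|z-Pz|\ge1\}$. It is closed and disjoint from $C_j$. Put

$$\alpha_j=\max\{0,\ \operatorname{dist}(\cdot,Z_j)-\operatorname{dist}(\cdot,C_j)\},\qquad O_j=\{\alpha_j>0\}.$$

The open sets $O_j$ are disjoint, $O_j\cap E_U=C_j$, and the boundary of $O_j$ misses $E_U$. Since $m\ge2$, there is a continuous map $\psi_j:X\to X$ of degree $\mu_j$ whose only zero is 0. Define $\varphi_R:H\cup\{\infty\}\to X\cup\{\infty\}$ by

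$$\varphi_R(z)=\begin{cases}\psi_j(h(R,z))/\alpha_j(R,z)&\text{if }(R,z)\in O_j,\\ \infty&\text{otherwise.}\end{cases}$$

At the boundary of $O_j$, the numerator is nonzero and the denominator vanishes. Thus $\varphi$ is jointly continuous. Its zero set is $\bigcup_jC_j$. By (T1), each $\varphi_R$ has degree $\sum_j\mu_j\deg C_j=1$.

We now turn $\varphi$ into a scheme. Identify both spheres with the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, preserving orientation, and let $o$ correspond to $0\in X$. Take $\chi$ and $\Lambda$ from (T3). Let $\Theta$ be the closed ball of radius 2 in $\mathbb R^{m+1}$, and put

$$\Gamma_R(\theta)=|\theta|\,\Lambda_{R,\max\{0,|\theta|-1\}}(\theta/|\theta|),\qquad u_R(\theta)=P_\Theta\big(\theta+o-\Gamma_R(\theta)\big),$$

with $\Gamma_R(0)=0$. If $|\theta|=2$, then $u_R(\theta)=o\ne\theta$. An interior point is fixed exactly when $\Gamma_R(\theta)=o$, that is, when $|\theta|=1$ and $\varphi_R(\chi_R(\theta))=o$.

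On the closed set of these pairs $(R,\theta)$, we have $(R,\chi_R(\theta))\in\bigcup_jC_j$. Extend $\chi$ from this set to a continuous map $c:U\times\Theta\to\Pi$, using Tietze's theorem and $P$. The outcome graph of

$$f_R(\pi,\theta)=(c(R,\theta),u_R(\theta))$$

is then contained in $K$.

Finally, let $\beta=\min\{1,\operatorname{dist}((R,\pi),K)\}$. A point is fixed by $(1-\beta)\,\mathrm{id}+\beta f_R$ exactly when $\beta=0$ or it is fixed by $f_R$. This scheme has outcome graph $K$.

(*Proof of Necessity*)

Let $f$ be safe, with outcome graph $K$. Then $K$ is closed, because $f$ is continuous and $\Theta$ is compact. Let $\mathbb B\subset\mathbb R^k$ be an open ball containing $\Theta$, and consider the displacement

$$D(R,z,w)=(z,w)-f_R(Pz,P_\Theta w). \tag{5}$$

In the coordinates of Lemma 1, write $\tilde D(\xi,x,w)=D(\Psi^{-1}(\xi,x),w)$. We identify a point of $E_U$ with its coordinate $\xi$. By safety, $\tilde D$ can vanish only if $x=0$ and $w\in\Theta$. For $\xi\in E_U$, the integer

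$$\mu(\xi)=\deg\big(\tilde D(\xi,\cdot,\cdot),\ \{|x|<r\}\times\mathbb B,\ 0\big)$$

is therefore defined for small $r>0$ and does not depend on $r$. By homotopy invariance it is locally constant, so it takes a single value $\mu_C$ on each sheet $C$. If $\mu_C\ne0$, then $\tilde D(\xi,0,\cdot)$ has a zero for every $\xi\in C$. Hence

$$\mu_C\ne0\quad\Longrightarrow\quad C\subseteq K. \tag{6}$$

The set $E$ is semialgebraic and has dimension $\ell$. By (T4), some $R\in U$ has finitely many equilibria. Let $\pi$ be one of them, on a sheet $C$, and write $\Psi(R,z)=(\xi(z),h(R,z))$. For a small ball $\Omega\subset H$ around $\pi$, the homotopy

$$\tilde D\big((1-t)\xi(z)+t\xi(\pi),\ h(R,z),\ w\big),\qquad0\le t\le1,$$

is defined and has no zero on $\partial(\Omega\times\mathbb B)$. At $t=0$ it is $D(R,z,w)$. At $t=1$ it is the composition of $(z,w)\mapsto(h(R,z),w)$ with $\tilde D(\xi(\pi),\cdot,\cdot)$.

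Extend the latter map to all $x$ by projecting $x$ onto $\{|x|\le r\}$, and apply (T1) with $Z=\{0\}\times\Theta$. The degree of $D(R,\cdot,\cdot)$ on $\Omega\times\mathbb B$ is then $\mu_C$ times the index of $\pi$. By safety, these sets contain all fixed points of $f_R$. Summing over the equilibria gives

$$1=\sum_C\mu_C\deg C. \tag{7}$$

Equations (6) and (7) show that $K$ is admissible. $\square$

We can now answer the opening question.

**Corollary 1.** *Let $U\subseteq L$ be open and convex, and suppose it contains a constant reward. Then every safe scheme on $U$ has outcome set exactly $\mathrm{NE}(R)$ at every $R\in U$. In particular, if $\tau:U\to\mathcal R$ is continuous and $\mathrm{NE}(\tau(R))\subseteq\mathrm{NE}(R)$ for all $R\in U$, then $\mathrm{NE}(\tau(R))=\mathrm{NE}(R)$ for all $R\in U$.*

*Proof.* Let $F\in U$ be constant, so that $q(F,\pi)=0$ for all $\pi$. If $\pi\in\mathrm{NE}(R)$, then by (2) it remains an equilibrium along the segment from $R$ to $F$. Thus every point of $E_U$ is joined within $E_U$ to the connected set $\{F\}\times\Pi$. There is only one sheet, and by Theorem 1 the outcome graph contains it. $\square$

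Richness cannot be dropped. On symmetric two-player matrix games, a scheme can solve for a symmetric equilibrium. This is safe and removes all asymmetric equilibria.

The arithmetic in Theorem 1 is also needed, as the next example shows. It encodes polynomials in games in the manner of Datta (2003). For earlier work on indices other than $\pm1$, see Govindan, von Schemde, and von Stengel (2004) and Pahl (2026).

**Example.** Let $d_1,\dots,d_r$ be nonzero integers with sum 1. For $\omega\in\mathbb C$, write $\omega^{[d]}=\omega^d$ if $d>0$ and $\omega^{[d]}=\bar\omega^{\,|d|}$ if $d<0$. Put

$$p(\omega)=-\prod_j(\omega-\omega_j)^{[d_j]}.$$

If all $\omega_j$ were zero, $p(\omega)$ would be a positive multiple of $-\omega$ for $\omega\neq0$. We choose distinct $\omega_j$ so close to zero that $p$ still points strictly inward on each side of $[-1,1]^2$.

Introduce variables $x_3,\dots,x_N$ as copies of $x_1$ or $x_2$, enough to write the real and imaginary parts of $p(x_1+\mathrm ix_2)$ as multi-affine polynomials $p_1(x)$ and $p_2(x)$. For a copy $x_k$ of $x_l$, put $p_k(x)=x_l-x_k$. Consider the matrix game with $2N$ players, whose actions are $\pm1$ and whose mean actions are $x_k$ and $y_k$. The player of $x_k$ receives $x_ky_k$, and the player of $y_k$ receives $y_kp_k(x)$.

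In equilibrium, $p_k(x)>0$ forces $y_k=1$ and then $x_k=1$. Likewise, $p_k(x)<0$ forces $x_k=-1$. Both cases are impossible for a copy, so the copies are exact. Both are then impossible for $k=1,2$, because $p$ points inward. The game therefore has exactly $r$ equilibria, with $x_1+\mathrm ix_2=\omega_j$ and $y=0$.

Near these equilibria, the displacement of $N_R$ is a positive multiple of $-(y,p_1(x),\dots,p_N(x))$. Using $p_3,\dots,p_N$ as coordinates in place of the copies shows that its local degrees are the $d_j$, up to a common sign. This sign is positive, because the indices sum to 1. On every sufficiently small ball $U\subset\mathcal R$ around the game, the $r$ equilibria lie on distinct sheets of degrees $d_j$, and all other sheets have degree zero.

For degrees $(3,-2)$, neither equilibrium can be removed safely, however small $U$ is. For degrees $(6,10,15,-30)$, the last equilibrium can be removed safely, and none of the others can.

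### 3.2 The Price of Removing an Equilibrium

We now consider schemes on $L$ with positive error. Such a scheme may change the rewards by any amount, so its maps need not be close to $N_R$. The next lemma shows that it must nevertheless conserve the index.

**Lemma 2.** *Let $f$ be a scheme on $L$ with error at most $\varepsilon$. Let $R\in L$, and let $W\subseteq\Pi$ be relatively open with $e(R,\pi)>\varepsilon$ on $\partial W$. Then*

$$\operatorname{ind}(f_R,W\times\Theta)=\operatorname{ind}(R,W).$$

*In particular, if $\operatorname{ind}(R,W)\ne0$, then $W$ contains an outcome at $R$.*

*Proof.* Fix $\theta_0\in\Theta$, and let $f'_R(\pi,\theta)=(N_R(\pi),\theta_0)$. This scheme is safe, and its index on $W\times\Theta$ is $\operatorname{ind}(R,W)$. Let $D$ and $D'$ be the displacements (5) of $f$ and $f'$, and let $\mathbb B$ be an open ball containing $\Theta$. The two indices are the degrees of $D(R,\cdot,\cdot)$ and $D'(R,\cdot,\cdot)$ on $\Omega\times\mathbb B$, where

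$$\Omega=\{z\in H:\ Pz\in W,\ |z-Pz|<1\}.$$

Call a pair $(R',z')$ *clear* if $z'\notin\Pi$ or $e(R',z')>\varepsilon$. Neither displacement vanishes at a clear pair, and neither vanishes when $w\notin\Theta$. We deform the argument $(R,z)$ of both displacements, continuously for $z\in\overline\Omega$, and keep it clear for $z\in\partial\Omega$. This preserves both degrees.

For $z\in\overline\Omega$, write

$$\pi=Pz,\qquad\nu=z-\pi,\qquad x=\frac{q(R,\pi)}{1-\gamma}.$$

On $\partial\Omega$, either $|\nu|=1$ or $\pi\in\partial W$.

First, we keep $z$ fixed and move the reward along the segment from $R$ to $B_\pi x$. This multiplies $q(\cdot,\pi)$ by a factor of at least 1. If $z\in\partial\Omega\cap\Pi$, then $z=\pi\in\partial W$, and the pair stays clear by (2). All other points of $\partial\Omega$ lie outside $\Pi$.

Second, we fix $\lambda>\max_{\overline\Omega}|x|$ and follow the path

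$$(B_{Pz_t}x,\ z_t),\qquad z_t=z+t(\lambda\nu-x),\qquad t\ge0.$$

Suppose that $z\in\partial\Omega$, $t>0$ and $z_t\in\Pi$. Put $v=z_t-\pi$, so that $tx=(1+t\lambda)\nu-v$. By (1), $\langle\nu_{is},v_{is}\rangle\le0$ in every block. If $|\nu|=1$, we would have $\langle\nu,v\rangle=1+t\lambda-t\langle\nu,x\rangle>0$. Hence $\pi\in\partial W$. In every block we also have

$$t\langle x_{is},v_{is}\rangle=(1+t\lambda)\langle\nu_{is},v_{is}\rangle-|v_{is}|^2\le0 .$$

Together with (3), this gives

$$e(B_{z_t}x,z_t)\ \ge\ \delta(x,z_t)\ \ge\ \delta(x,\pi)\ \ge\ e(R,\pi)\ >\ \varepsilon .$$

Thus the pair stays clear.

The velocity $\lambda\nu-x$ is nonzero on $\partial\Omega$. Otherwise $|\nu|<1$, so $\pi\in\partial W$, while $x=\lambda\nu$ and (1) would give $\delta(x,\pi)=0$. By compactness, there is a time $t^*$ with $z_{t^*}\notin\Pi$ for all $z\in\partial\Omega$.

At that time, each deformed displacement equals $(z_{t^*},w)$ minus a point of $\Pi\times\Theta$. Since $\Pi\times\Theta$ is convex, the linear homotopy between them has no zero on $\partial(\Omega\times\mathbb B)$. The two degrees are therefore equal. $\square$

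The proof uses the scheme only on a bounded set of rewards. If $L=\mathcal R$ and $R$ has entries in $[0,1]$, formula (4) shows that rewards of norm at most $(1-\gamma)^{-2}$ suffice. If also $\gamma=0$, we may replace $B_\pi x$ and $B_{Pz_t}x$ by the reward $(i,s,a)\mapsto R_i(s,a_i,\pi_{-i})$, which has $q=x$ at every profile. Then rewards with entries in $[0,1]$ suffice.

**Theorem 2.** *Let $R_0\in L$, $\varepsilon>0$ and $G=\{\pi:e(R_0,\pi)<\varepsilon\}$. Call a set $K\subseteq\Pi$ $\varepsilon$-admissible if it is a compact subset of $G$ and meets every connected component $W$ of $G$ with $\operatorname{ind}(R_0,W)\ne0$.*

- *(Sufficiency) Every $\varepsilon$-admissible set is the outcome set at $R_0$ of a scheme on $L$ with error less than $\varepsilon$.*
- *(Necessity) The outcome set at $R_0$ of every scheme on $L$ with error less than $\varepsilon$ is $\varepsilon$-admissible.*

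*Proof.* (*Proof of Sufficiency*)

The components of $G$ are relatively open in $\Pi$. By compactness, only finitely many contain equilibria. Call them $W_1,\dots,W_p$, and let $J$ list those of nonzero index. Let $\Pi^\circ$ be the interior of $\Pi$ in $H$, and $\bar\pi$ its barycenter. Each $W_j\cap\Pi^\circ$ is connected, since a path in $W_j$ can be pushed slightly toward $\bar\pi$. For $j\in J$, choose $\sigma_j\in K\cap W_j$ and $p_j\in W_j\cap\Pi^\circ$ such that the segment between them lies in $W_j$.

We deform $N_{R_0}$ linearly to $(1-\eta)N_{R_0}+\eta\bar\pi$. For small $\eta>0$, all fixed points during this deformation lie in $\bigcup_jW_j$, and the final ones lie in $\Pi^\circ$. The final displacement $d$ has degree $\operatorname{ind}(R_0,W_j)$ on $W_j\cap\Pi^\circ$. By (T2), we can change $d$ on compact subsets of these sets to a map $d'$ whose zeros are the $p_j$, $j\in J$. We continue the deformation with

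$$\pi\mapsto P\big(\pi-(1-t)d(\pi)-td'(\pi)\big).$$

Altogether, this gives a path of maps $g_t$ with all fixed points in $G$. It starts at $N_{R_0}$ and ends at a map $g$ whose fixed points are the $p_j$.

Take $\Theta=\Pi$, and concatenate three paths of self-maps of $\Pi\times\Theta$.

1. Follow $(\pi,\theta)\mapsto(\theta,g_t(\theta))$.
2. Follow $(\pi,\theta)\mapsto((1-t)\theta+tc(\theta),g(\theta))$, where $c:\Pi\to\Pi$ is continuous and $c(p_j)=\sigma_j$.
3. Mix the resulting map with the identity, giving the identity the weight $t\max\{0,1-\operatorname{dist}(\pi,K)\}$.

Denote the concatenation by $F_t$, $0\le t\le1$. The outcomes of every $F_t$ lie in $G$, and the outcome set of $F_1$ is $K$. By compactness, all these outcomes have $e(R_0,\pi)\le\varepsilon'$ for some $\varepsilon'<\varepsilon$.

For $\rho>0$ and $r=\|R-R_0\|$, define

$$f_R(\pi,\theta)=\begin{cases}F_{1-r/\rho}(\pi,\theta)&\text{if }r\le\rho,\\ (\theta,N_{R'}(\theta)),\quad R'=R_0+(1-\rho/r)(R-R_0),&\text{if }r\ge\rho .\end{cases} \tag{8}$$

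The two cases agree at $r=\rho$, and $\|R'-R\|=\rho$ in the second case. The error is thus at most $\varepsilon'+2\rho/(1-\gamma)$, which is less than $\varepsilon$ for small $\rho$. The outcome set at $R_0$ is $K$.

(*Proof of Necessity*)

The outcome set is compact and lies in $G$. On the boundary of a component $W$ of $G$, the gap is at least $\varepsilon$, which exceeds the error of the scheme. If $W$ has nonzero index, Lemma 2 gives an outcome in $W$. $\square$

In particular, a strict equilibrium survives every scheme with a small error.

**Corollary 2.** *Let $R\in L$ have entries in $[0,1]$. Let $\pi^*$ be a pure equilibrium at which every change of one action lowers the player's action value by at least $\Delta>0$. Every scheme on $L$ with error $\varepsilon<\Delta^2(1-\gamma)^2/(8n)$ has an outcome at $R$ in which each player, in each state, follows $\pi^*$ with probability at least $1-2\varepsilon/\Delta$.*

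*Proof.* Let $\zeta(\pi)$ be the largest probability, over players and states, of not following $\pi^*$. Put $\eta=\Delta(1-\gamma)^2/(4n)$ and $W=\{\zeta<\eta\}$. On $\overline W$, the joint action distributions of $\pi$ and $\pi^*$ are within $n\eta$ in total variation. Their state values differ by at most $n\eta/(1-\gamma)^2$, so

$$|Q_i^\pi-Q_i^{\pi^*}|\le\frac{\gamma n\eta}{(1-\gamma)^2}+\frac{n\eta}{1-\gamma}=\frac\Delta4 .$$

By (3), $e(R,\pi)\ge\zeta(\pi)\Delta/2$ on $\overline W$. Hence $\pi^*$ is the only equilibrium there, $\operatorname{ind}(R,W)=1$, and the gap exceeds $\varepsilon$ on $\partial W$. Lemma 2 gives an outcome in $W$, and this outcome satisfies $\zeta\Delta/2\le\varepsilon$. $\square$

The *price of selecting* an equilibrium $\pi$ of $R_0$ is the infimum of the errors of the schemes on $L$ whose only outcome at $R_0$ is $\pi$. This definition involves every game in $L$. By Theorem 2, however, the price can be computed from $R_0$ alone. It is the infimum of the $\varepsilon$ for which $\{\pi\}$ is $\varepsilon$-admissible.

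**Corollary 3.** *Consider matrix games with actions 0 and 1, and let $\mathbf0$ and $\mathbf1$ be the two unanimous profiles.*

*(a) In a two-player game, suppose player $i$ loses $a_i>0$ by deviating from $\mathbf1$ and $b_i>0$ by deviating from $\mathbf0$. Put $c_i=a_i+b_i$. The prices of selecting $\mathbf1$ and of selecting $\mathbf0$ are, respectively,*

$$\frac{b_1b_2}{(\sqrt{c_1}+\sqrt{c_2})^2}\qquad\text{and}\qquad\frac{a_1a_2}{(\sqrt{c_1}+\sqrt{c_2})^2}.$$

*They are the same if only static schemes are allowed.*

*(b) In an $n$-player game, suppose action 0 pays $b\in(0,1)$, while action 1 pays 1 if everyone chooses it and 0 otherwise. The price of selecting $\mathbf1$ is $(n-1)(b/n)^{n/(n-1)}$.*

*Proof.* Let $x_i$ be the probability that player $i$ chooses 1, and let $\varepsilon^*$ be the claimed price of selecting $\mathbf1$. Each game has two strict equilibria and one mixed equilibrium, as we check below for (b). The mixed equilibrium therefore has index $-1$.

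For the lower bound, by Lemma 2, it suffices to find an open set $W$ whose only equilibrium is $\mathbf0$ and whose boundary has gap at least $\varepsilon^*$. For the upper bound, it suffices to find a path from $\mathbf0$ to the mixed equilibrium with gap at most $\varepsilon^*$. For $\varepsilon>\varepsilon^*$, the component of $\mathbf0$ then either contains $\mathbf1$ or has index zero, so Theorem 2 applies.

(a) Write $x_1=\xi_1b_2/c_2$ and $x_2=\xi_2b_1/c_1$, so that the mixed equilibrium is $\xi=(1,1)$. For $\xi\in[0,1]^2$, the players' largest gains from deviating are

$$r_1=\frac{b_1b_2}{c_2}\,\xi_1(1-\xi_2),\qquad r_2=\frac{b_1b_2}{c_1}\,\xi_2(1-\xi_1).$$

The Cauchy–Schwarz inequality gives

$$\sqrt{c_2r_1}+\sqrt{c_1r_2}\le\sqrt{b_1b_2},$$

with equality when $\xi_1+\xi_2=1$. Thus $\max\{r_1,r_2\}\ge\varepsilon^*$ on the boundary of $W=\{\xi_1+\xi_2<1\}$. On the path

$$\xi_2=\frac{c_1\xi_1}{c_1\xi_1+c_2(1-\xi_1)},\qquad0\le\xi_1\le1,$$

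we have $r_1=r_2$, so both are at most $\varepsilon^*$.

For a static scheme, let $R^y$ be a game in which the advantage of action 1 is $x_2-y_2$ for player 1 and $x_1-y_1$ for player 2. Move linearly from $R_0$ to $R^y$, with $y$ at the mixed equilibrium. This does not change the equilibria. Then move $y$ along the above path to $(0,0)$, and from there in a straight line to $(-1,-1)$.

All equilibria along the resulting path of games $R_t$, $0\le t\le1$, have gap at most $\varepsilon^*$ in $R_0$. The final game has only the equilibrium $\mathbf1$. As in (8), put $\tau(R)=R_{1-r/\rho}$ for $r\le\rho$ and $\tau(R)=R'$ otherwise. The error is at most $\varepsilon^*+2\rho$. The claims for $\mathbf0$ follow by symmetry.

(b) In equilibrium, if some $x_i=0$, then all are zero. Suppose all are positive and player $i$ mixes. Then $\prod_jx_j=bx_i<b$, so no player can choose 1 with certainty. Hence all players mix, and $x_i=b^{1/(n-1)}$ for every $i$.

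Let $p=(b/n)^{1/(n-1)}$. It maximizes $bt-t^n$ over $t\geq 0$, and the maximum is $\varepsilon^*$. The only equilibrium in $W=\{\prod_jx_j<p^n\}$ is $\mathbf0$. On $\partial W$, some player has $x_i\ge p$ and gains $bx_i-p^n\ge\varepsilon^*$ by switching to 0. On the diagonal $x_i=t\le b^{1/(n-1)}$, the gap is $bt-t^n\le\varepsilon^*$. $\square$

Part (a) says that $\mathbf1$ is cheaper to select than $\mathbf0$ exactly when $a_1a_2>b_1b_2$. This is the definition of risk dominance of Harsanyi and Selten (1988). In the stag hunt of Section 1, selecting stag costs $9/16$ and selecting hare costs $1/16$.

In part (b), the price tends to $b$ as $n$ grows. By the remark after Lemma 2, the lower bound already holds for schemes defined on all games with payoffs in $[0,1]$, where no gap exceeds 1. Take $b$ close to 1 and $n$ large. A continuous scheme that makes cooperation the only outcome of this game then has, in some other game, an outcome whose gap is almost as large as possible.

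## 4. Conclusion

Potential-based shaping keeps the undesirable equilibria of a stochastic game, and we have shown that every continuous scheme that is safe for all rewards must keep them too. Prior knowledge of the reward helps exactly as far as the degrees of the sheets allow. A tolerance for error helps exactly as far as the indices of the components of approximate equilibria allow.

The impossibility results apply to all schemes, including static ones. The general constructions use policy-dependent rewards, and we have not characterized what static schemes alone can achieve. Our results also concern the existence of rest points, so a false outcome may be unstable or may occur for only a small set of rewards. A safe scheme can still change which equilibrium attracts the learners, as Mahesh, Zhang, Benjamin, and Zardini (2026) do in differentiable games by changing the metric. For a continuous method that must be safe for all rewards, selection has to come from such effects on the learning dynamics.
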